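\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Y}{\mathbb{Y}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}

\title{Short proofs for the Lyapunov analysis of discounted moving horizon estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the two theorems of Schiller, Muntwiler, K\"ohler, Zeilinger, and M\"uller on moving horizon estimation (MHE). The first concerns an incremental input/output-to-state stability ($\delta$-IOSS) Lyapunov function with quadratic bounds and supply rates. If the discounted MHE cost takes its weights from this function and is minimized globally, then the function satisfies an $M$-step inequality, which yields robust exponential stability for long horizons $M$. We obtain this inequality, with the original constants, from one use of the parallelogram law. The second theorem constructs such a function from a matrix inequality. It requires an output that is affine in suitable coordinates, a block-diagonal metric with uniform bounds, and convexity conditions on the constraints. Here, comparing a path with its chord replaces the geodesic equation and the Christoffel symbols. We impose the upper bound on the metric on the convex hull of the state constraint set, whereas the original statement imposes it on the set only. The original hypotheses supply such a bound if the set is convex or bounded, and a counterexample shows that the requirement cannot be dropped in general. A scalar example shows that the horizon condition is sharp.
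\end{abstract}

\begin{IEEEkeywords}
Moving horizon estimation; Nonlinear detectability; Lyapunov methods
\end{IEEEkeywords}

\section{Introduction}

Moving horizon estimation (MHE) recovers the state of a constrained nonlinear system by fitting a trajectory to the most recent measurements \cite[Chap.~4]{rawlings}. Its stability theory rests on a detectability property called incremental input/output-to-state stability ($\delta$-IOSS) \cite{sontag,allanteel}. Schiller et al.~\cite{source} put this theory in Lyapunov form. Their main theorem \cite[Thm.~1]{source} turns an exponential $\delta$-IOSS Lyapunov function into an $M$-step Lyapunov function for a matching estimator. Its companion \cite[Thm.~2]{source} produces that function from a matrix inequality. We derive each theorem from a single identity for quadratic forms.

\subsubsection*{Related work}
Discounted MHE costs matched to a $\delta$-IOSS estimate are due to Kn\"ufer and M\"uller \cite{knuefer18,knuefer23}. A Lyapunov-like analysis without discounting is given in \cite{allanFIE}. The proof of \cite[Thm.~1]{source} applies Young's inequality term by term and passes through a proposition on the value function, and \cite{continuous} carries this approach to continuous time. The shortest related argument that we know is \cite[Lem.~9]{unified}. It applies the triangle inequality to the stacked residuals, for a quadratic Lyapunov function and a differently weighted cost.

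Integrating a differential inequality along a path is the basic method of contraction analysis \cite{lohmiller,forni,manchester} and of incremental dissipativity \cite{verhoek}. For $\delta$-IOSS the obstacle is the output term, for which Jensen's inequality points the wrong way. Following ideas from observer design \cite{sanfelice1,sanfelice3,yi}, the authors of \cite{source} choose a block-diagonal metric, and they deduce from its Christoffel symbols that the output is affine along geodesics. The quadratic case is treated again in \cite{continuous}, and other matrix inequality tests appear in \cite{arezki}. We know of no other proof for the state-dependent metrics of \cite{source}.

\subsubsection*{Contribution}
In Section~\ref{sec:mhe}, we prove \cite[Thm.~1]{source} with its original hypotheses and constants: the system is exponentially $\delta$-IOSS, and the cost is matched to the Lyapunov function and minimized globally (Theorem~\ref{thm:mhe}). The proof is one chain of inequalities. For horizons satisfying the condition of \cite{source}, one induction then gives robust exponential stability (Corollary~\ref{cor:rges}). The earlier arguments for this part are already short and use similar ingredients, so the saving here is modest.

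The larger saving is in Section~\ref{sec:ioss}, where we prove \cite[Thm.~2]{source} without Riemannian geometry beyond the definition of the energy of a path (Theorem~\ref{thm:ioss}). We keep the hypotheses on the output, the metric, and the constraints, with one exception: we bound the metric from above on the convex hull of the state constraint set. This covers the printed statement whenever that set is convex or bounded. For unbounded nonconvex sets the printed statement can fail. Section~\ref{sec:examples} gives a counterexample, and it also shows that the horizon condition is sharp for a scalar system. No result of \cite{source} is used in the proofs.

\subsubsection*{Notation}
The integers from $a$ to $b$ form the set $\mathbb{I}_{[a,b]}$. We write $\|x\|$ for the Euclidean norm and $\|x\|_S^2=x^\top Sx$ for symmetric $S\succeq0$. For $S,T\succ0$, $\lambda_{\max}(S,T)$ is the least $\lambda$ with $S\preceq\lambda T$. A \emph{path} is a $C^1$ map on $[0,1]$, a dot denotes its derivative, and $\int$ means $\int_0^1\cdot\,ds$. We set $0^0=1$.

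\section{Setting and preliminaries}

Let $f$ and $h$ be continuous, and let
\begin{equation}\label{eq:sys}
x_{t+1}=f(x_t,u_t,w_t),\qquad y_t=h(x_t,u_t,w_t),\qquad t=0,1,\dots
\end{equation}
The input $u_t\in\R^m$ and the output $y_t\in\R^p$ are known, while the state $x_t\in\R^n$ and the disturbance $w_t\in\R^q$ are not. Given sets $\X,\U,\W,\Y$, we call $(x,u,w)$ \emph{admissible} if it lies in $\X\times\U\times\W$ and $h(x,u,w)\in\Y$. The true trajectory is admissible at all times. An estimator starts from a guess $\hat x_0\in\X$ and returns estimates $\hat x_t$, with errors $e_t=x_t-\hat x_t$.

\begin{assumption}[Exponential $\delta$-IOSS {\cite[Ass.~1]{source}}]\label{ass:ioss}
There are $W_\delta:\R^n\times\R^n\to[0,\infty)$, $\eta\in[0,1)$, $P_1,P_2\succ0$, and $Q,R\succeq0$ such that
\begin{align}
\|x-\tilde x\|_{P_1}^2\le W_\delta(x,\tilde x)&\le\|x-\tilde x\|_{P_2}^2,\label{eq:bounds}\\
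W_\delta\big(f(x,u,w),f(\tilde x,u,\tilde w)\big)&\le\eta W_\delta(x,\tilde x)+\|w-\tilde w\|_Q^2+\|y-\tilde y\|_R^2.\label{eq:diss}
\end{align}
Here \eqref{eq:bounds} holds for all $x,\tilde x\in\X$, and \eqref{eq:diss} holds for all admissible $(x,u,w)$ and $(\tilde x,u,\tilde w)$, whose outputs are $y$ and $\tilde y$.
\end{assumption}

We abbreviate $\lambda=\lambda_{\max}(P_2,P_1)$. By \eqref{eq:bounds}, $\lambda\ge1$ unless $\X$ is a single point, in which case there is nothing to estimate.

\begin{definition}[RGES {\cite{knuefer18}}]
An estimator is \emph{robustly globally exponentially stable} (RGES) if there are $C_1,C_2>0$ and $\mu_1,\mu_2\in[0,1)$ such that
\[
\|e_t\|\le\max\Big\{C_1\mu_1^t\|e_0\|,\ \max_{j\in\mathbb{I}_{[0,t-1]}}C_2\mu_2^{j}\|w_{t-j-1}\|\Big\}
\]
for every $t$, every $\hat x_0\in\X$, and every admissible trajectory.
\end{definition}

\section{An $M$-step Lyapunov function for MHE}\label{sec:mhe}

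We first write the estimator of \cite[Eqs.~(6)--(8)]{source} so that its cost is a quadratic form plus an output misfit. We then prove the $M$-step inequality and compare the argument with earlier ones.

\subsection{Estimator Formulation}

Fix a horizon $M\ge1$. At time $t$, put $N=\min\{t,M\}$ and $\tau=t-N$. A \emph{candidate} $z=(\xi,v_\tau,\dots,v_{t-1})$ consists of a correction $\xi$ to the earlier estimate $\hat x_\tau$ and a disturbance sequence. It generates the states
\[
\chi_\tau=\hat x_\tau+\xi,\qquad \chi_{k+1}=f(\chi_k,u_k,v_k),\quad k\in\mathbb{I}_{[\tau,t-1]}.
\]
It is \emph{feasible} if all these triples $(\chi_k,u_k,v_k)$ are admissible and $\chi_t\in\X$. Its cost is $V(z)=2|z|^2+J(z)$, where
\begin{equation}\label{eq:cost}
|z|^2=\eta^N\|\xi\|_{P_2}^2+\sum_{j=1}^N\eta^{j-1}\|v_{t-j}\|_Q^2,\qquad
J(z)=\sum_{j=1}^N\eta^{j-1}\|h(\chi_{t-j},u_{t-j},v_{t-j})-y_{t-j}\|_R^2 .
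\end{equation}
As in \cite{source}, we suppose that $V$ attains its minimum over the feasible candidates. The estimate $\hat x_t$ is the final state $\chi_t$ of any minimizer $z^*$.

The true trajectory is generated by $z^\circ=(e_\tau,w_\tau,\dots,w_{t-1})$. This candidate is feasible and has $J(z^\circ)=0$.

\subsection{Stability Analysis}

\begin{theorem}[$M$-step inequality {\cite[Thm.~1]{source}}]\label{thm:mhe}
Under Assumption~\ref{ass:ioss}, the above estimator satisfies, for every $t\ge0$,
\begin{equation}\label{eq:main}
W_\delta(\hat x_t,x_t)\le4|z^\circ|^2\le4\lambda\eta^{N}W_\delta(\hat x_{t-N},x_{t-N})+4\sum_{j=1}^N\eta^{j-1}\|w_{t-j}\|_Q^2 .
\end{equation}
\end{theorem}

\begin{IEEEproof}
We have
\begin{equation}\label{eq:chain}
W_\delta(\hat x_t,x_t)\le|z^*-z^\circ|^2+J(z^*)=V(z^*)+V(z^\circ)-|z^*+z^\circ|^2\le2V(z^\circ)=4|z^\circ|^2 .
\end{equation}
The first step is \eqref{eq:diss}, iterated along the trajectories of $z^*$ and $z^\circ$, with the upper bound in \eqref{eq:bounds} at time $\tau$. The second is the parallelogram law for the quadratic form $|\cdot|^2$, and the third is optimality. The second inequality in \eqref{eq:main} holds because $\|e_\tau\|_{P_2}^2\le\lambda\|e_\tau\|_{P_1}^2\le\lambda W_\delta(\hat x_\tau,x_\tau)$.
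\end{IEEEproof}

Thus $W_\delta$ contracts over $M$ steps, up to the disturbance terms, as soon as
\begin{equation}\label{eq:horizon}
\rho:=(4\lambda)^{1/M}\eta<1 .
\end{equation}

\begin{corollary}[Robust exponential stability]\label{cor:rges}
Under Assumption~\ref{ass:ioss} and condition \eqref{eq:horizon}, the above estimator is RGES, with
\begin{equation}\label{eq:rges}
\|e_t\|_{P_1}\le\sqrt8\,\max\Big\{\rho^{t/2}\|e_0\|_{P_2},\ \max_{j\in\mathbb{I}_{[0,t-1]}}\frac{\rho^{j/4}\|w_{t-j-1}\|_Q}{(1-\sqrt\rho)^{1/2}}\Big\}.
\end{equation}
\end{corollary}

\begin{IEEEproof}
Let $S_t=\rho^t\|e_0\|_{P_2}^2+\sum_{j=0}^{t-1}\rho^{j}\|w_{t-j-1}\|_Q^2$, and note that $\eta\le\rho$. We claim that $W_\delta(\hat x_t,x_t)\le4S_t$. For $t\le M$ this is the first inequality in \eqref{eq:main}, since then $|z^\circ|^2\le S_t$. For $t>M$, \eqref{eq:main} and induction give
\[
W_\delta(\hat x_t,x_t)\le4\rho^MS_{t-M}+4\sum_{j=0}^{M-1}\rho^{j}\|w_{t-j-1}\|_Q^2=4S_t .
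\]
By the geometric series, the sum in $S_t$ is at most $(1-\sqrt\rho)^{-1}\max_j\rho^{j/2}\|w_{t-j-1}\|_Q^2$. Now \eqref{eq:rges} follows from \eqref{eq:bounds} and $a+b\le2\max\{a,b\}$.
\end{IEEEproof}

The passage from a sum to a maximum is standard \cite{allanFIE,source}. Since $\sqrt8<4$ and $(1-\sqrt\rho)^{1/2}\ge1-\rho^{1/4}$, the bound \eqref{eq:rges} implies the one in \cite[Cor.~1]{source}.

\subsection{Discussion}

Like the proof in \cite{source}, the chain \eqref{eq:chain} uses dissipation and optimality. Between these two steps, one identity takes the place of $N+1$ applications of Young's inequality and the regrouping of their terms. The value function estimate \cite[Prop.~1]{source} is no longer a separate step. It can be read off from the middle of the chain, which gives $W_\delta(\hat x_t,x_t)\le V(z^*)+2|z^\circ|^2$.

Treating the whole window as one vector is also the idea of \cite[Lem.~9]{unified}. For the cost \eqref{eq:cost}, a direct use of that triangle inequality gives
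\[
W_\delta(\hat x_t,x_t)^{1/2}\le\big(|z^*|^2+J(z^*)\big)^{1/2}+|z^\circ|\le(1+\sqrt2)\,|z^\circ| ,
\]
that is, the constant $3+2\sqrt2$ in place of $4$. The parallelogram law needs no square roots and keeps the constant. It also identifies the discarded term $|z^*+z^\circ|^2$, which vanishes when the optimizer is the mirror image of the truth about the prior. Section~\ref{sec:sharp} approaches this case.

\section{$\delta$-IOSS Lyapunov functions from a matrix inequality}\label{sec:ioss}

We now turn to the verification of Assumption~\ref{ass:ioss}. In this section $f$ and $h$ are $C^1$. We write $A,B$ for the Jacobians of $f$ with respect to $x,w$, and $C,D$ for those of $h$.

\begin{assumption}[Coordinates and metric]\label{ass:metric}
There is a $C^1$ diffeomorphism $\phi=(\phi_a,\phi_b):\R^n\to\R^{n-r}\times\R^r$ such that, for each $u$, $h(x,u,w)$ is an affine function of $(\phi_b(x),w)$. The metric is
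\[
P(x)=\frac{\partial\phi}{\partial x}(x)^\top\diag\big(P_a(\phi_a(x)),P_b\big)\frac{\partial\phi}{\partial x}(x),
\]
where $P_a(\cdot)\succ0$ is continuous and $P_b\succ0$ is constant.
\end{assumption}

For $r=p$, this is the setting of \cite[Ass.~2, Thm.~2]{source}, where $P$ is a Riemannian metric on $\R^n$. As there, we define
\begin{equation}\label{eq:energy}
E(c)=\int\|\dot c\|_{P(c)}^2,\qquad W_\delta(x,\tilde x)=\inf\{E(c): c\text{ is a path in $\R^n$ from $x$ to $\tilde x$}\}.
\end{equation}
We call $\X$ \emph{weakly geodesically convex} if, for all $x,\tilde x\in\X$, this infimum is attained by a path in $\X$.\footnote{The definition used in \cite{source}, taken from \cite[Def.~2.6]{sanfelice1}, asks for a geodesic $\gamma$ in $\X$ of minimal length $L$. Run at constant speed, it attains the infimum, because $E(c)\ge L(c)^2\ge L(\gamma)^2=E(\gamma)$ by the Cauchy--Schwarz inequality.} Our only tool is the following familiar identity.

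\begin{lemma}[Path versus chord]\label{lem:chord}
If $b$ is a path with $\Delta=b(1)-b(0)$, and $S\succeq0$ is constant, then
\[
\int\|\dot b\|_S^2=\|\Delta\|_S^2+\int\|\dot b-\Delta\|_S^2 .
\]
\end{lemma}

\begin{IEEEproof}
Expand the last square and use $\int\dot b=\Delta$.
\end{IEEEproof}

\begin{theorem}[Differential test, cf.\ {\cite[Thm.~2]{source}}]\label{thm:ioss}
Let Assumption~\ref{ass:metric} hold, let $\X$ be weakly geodesically convex, and let $\W$ be convex. Let $\eta\in[0,1)$, $P_1,P_2\succ0$, and $Q,R\succeq0$. Suppose that $P\succeq P_1$ on $\X$, that $P\preceq P_2$ on $\conv\X$, and that
\begin{equation}\label{eq:lmi}
\begin{pmatrix}A&B\end{pmatrix}^{\!\top}P(f(x,u,w))\begin{pmatrix}A&B\end{pmatrix}\preceq\diag\big(\eta P(x),Q\big)+\begin{pmatrix}C&D\end{pmatrix}^{\!\top}R\begin{pmatrix}C&D\end{pmatrix}
\end{equation}
on $\X\times\U\times\W$. Then $W_\delta$ from \eqref{eq:energy} satisfies Assumption~\ref{ass:ioss} with the same $\eta,P_1,P_2,Q,R$.
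\end{theorem}

\begin{IEEEproof}
Let $\gamma$ be a path in $\X$ from $x$ to $\tilde x$ with $E(\gamma)=W_\delta(x,\tilde x)$, and let $\ell$ be the straight segment between these points. Lemma~\ref{lem:chord} and minimality give \eqref{eq:bounds}:
\[
\|x-\tilde x\|_{P_1}^2\le\int\|\dot\gamma\|_{P_1}^2\le E(\gamma)\le E(\ell)\le\|x-\tilde x\|_{P_2}^2 .
\]

Write $\phi\circ\gamma=(a,b)$, so that $E(\gamma)=\int\|\dot a\|_{P_a(a)}^2+\int\|\dot b\|_{P_b}^2$. Replacing $b$ by its chord $b(0)+s\Delta$ keeps the endpoints and, by Lemma~\ref{lem:chord}, lowers the energy by $\int\|\dot b-\Delta\|_{P_b}^2$. Since $\gamma$ is minimal among all paths in $\R^n$, $b$ is affine in $s$.

Given $u\in\U$ and $w,\tilde w\in\W$, put $\omega(s)=w+s(\tilde w-w)\in\W$ and $c=f(\gamma,u,\omega)$. The output $h(\gamma,u,\omega)$ is affine in $(b,\omega)$, hence in $s$, so its derivative $C\dot\gamma+D\dot\omega$ equals $\tilde y-y$. Also $\dot c=A\dot\gamma+B\dot\omega$. Evaluating \eqref{eq:lmi} on the vector $(\dot\gamma,\dot\omega)$ therefore gives
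\[
\|\dot c\|_{P(c)}^2\le\eta\|\dot\gamma\|_{P(\gamma)}^2+\|\tilde w-w\|_Q^2+\|\tilde y-y\|_R^2 .
\]
As $c$ joins $f(x,u,w)$ to $f(\tilde x,u,\tilde w)$, integration proves \eqref{eq:diss}.
\end{IEEEproof}

The quadratic case \cite[Cor.~3]{source} is included.

\begin{corollary}[Constant metric]
Let $h$ be affine in $(x,w)$, and let $\X$ and $\W$ be convex. If \eqref{eq:lmi} holds on $\X\times\U\times\W$ with a constant $P\succ0$, $\eta\in[0,1)$, and $Q,R\succeq0$, then $\|x-\tilde x\|_P^2$ satisfies Assumption~\ref{ass:ioss} with $P_1=P_2=P$.
\end{corollary}

\begin{IEEEproof}
Take $r=n$ and $\phi=\mathrm{id}$. By Lemma~\ref{lem:chord}, segments minimize $E$ and $W_\delta(x,\tilde x)=\|x-\tilde x\|_P^2$. Apply Theorem~\ref{thm:ioss}.
\end{IEEEproof}

\begin{remark}[Comparison with the original proof]
The function \eqref{eq:energy} and the final integration are those of \cite{source}. That proof transports geodesics to the new coordinates, writes down the geodesic equation, and shows that a family of Christoffel symbols vanishes. It uses the geodesic equation again for the lower bound. Lemma~\ref{lem:chord} replaces all of these steps, and it requires no derivatives of the metric. The splitting of the energy is a textbook property of product metrics. It also appears in \cite[Rem.~10]{source}, where it serves an extension of the theorem.
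\end{remark}

\begin{remark}[Domain of the upper bound]\label{rem:hull}
In \cite[Thm.~2]{source}, $P\preceq P_2$ is required on $\X$ only. The proof there also uses the segment $\ell$, which may leave a geodesically convex set. If $\X$ is convex, the two requirements coincide. If $\X$ is bounded, then the continuous function $P$ is bounded on $\conv\X$, so Theorem~\ref{thm:ioss} applies with a possibly larger $P_2$ and gives the printed conclusion. In the remaining case the conclusion can fail, as Section~\ref{sec:parabola} shows.
\end{remark}

\begin{remark}[Dispensing with minimizers]
If $\phi(\X)=\R^{n-r}\times K$ with $K$ convex, for instance if $\X=\R^n$, then geodesic convexity need not be assumed. Take any path from $x$ to $\tilde x$ and replace its component $b$ by the chord. The new path lies in $\X$ and has no greater energy. Derive the lower bound and the dissipation inequality along it, and take the infimum. No existence theorem for geodesics is needed.
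\end{remark}

\section{Examples}\label{sec:examples}

The two examples show where the statements above cannot be improved. The proofs do not depend on them.

\subsection{Sharpness of the horizon condition}\label{sec:sharp}

For $\eta\in(0,1)$, consider
\[
x_{t+1}=\sqrt\eta\,x_t,\qquad y_t=x_t(x_t-u_t),
\]
with $\X=\U=\Y=\R$ and $\W=\{0\}$. Assumption~\ref{ass:ioss} holds with $W_\delta=(x-\tilde x)^2$ and $P_1=P_2=Q=R=1$. Let the true state be identically zero, and fix $\kappa\in(1,2)$.

On a window starting at a multiple $\tau$ of $M$, with prior $\hat x_\tau=\alpha>0$, apply the inputs $u_{\tau+k}=\kappa\alpha\eta^{k/2}$, $k\in\mathbb{I}_{[0,M-1]}$. The candidate with $\chi_\tau=\theta\alpha$ has cost
\[
\alpha^2\big[2\eta^M(\theta-1)^2+\beta\alpha^2\theta^2(\theta-\kappa)^2\big],\qquad \beta=\sum_{k=0}^{M-1}\eta^{M-1+k}.
\]
Comparison with $\theta=\kappa$ shows that every minimizer satisfies $\theta\ge2-\kappa>0$ and $\beta\alpha^2\theta^2(\theta-\kappa)^2\le2\eta^M$. Hence $\theta\to\kappa$ as $\alpha\to\infty$. Since $\hat x_{\tau+M}=\theta\eta^{M/2}\alpha$, repeating this over $i$ windows gives
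\[
e_{iM}^2/e_0^2\to(\kappa^2\eta^M)^i\qquad\text{as }\hat x_0\to\infty .
\]
Now let $\kappa\to2$. The case $i=1$ shows that the factor $4$ in front of $\lambda\eta^N$ in \eqref{eq:main} cannot be lowered. If $4\eta^M\ge1$, then the supremum of $|e_{iM}|/|e_0|$ is at least one for every $i$, which rules out RGES. So for this system the estimator is RGES exactly when \eqref{eq:horizon} holds, however the minimizers are selected.

\subsection{A geodesically convex parabola}\label{sec:parabola}

Here all hypotheses of Theorem~\ref{thm:ioss} hold, except that $P\preceq P_2$ holds only on $\X$, and yet Assumption~\ref{ass:ioss} fails for every choice of function and constants.

Let $l(v)=\int_0^v\sqrt{1+4s^2}\,ds$, and let $g$ be the unit-speed parametrization of the parabola given by $g(l(v))=(v,v^2)$. On $\R^2$, define
\[
\sigma(a)=l(a_1)+\frac{2a_1(a_2-a_1^2)}{l'(a_1)},\qquad P_a(a)=\Big(\frac{1+\|\nabla\sigma(a)\|^2}{2}\Big)^2I .
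\]
On the parabola, $\sigma(g(s))=s$, and $\nabla\sigma=(1,2a_1)/l'(a_1)$ is a unit vector. Take $n=3$, $r=p=1$, $\phi=\mathrm{id}$, $P_b=1$, $\U=\W=\{0\}$, $\Y=\R$, and $\X=g(\R)\times\{0\}$. Then $P=I$ on $\X$.

Since $P_a\succeq\|\nabla\sigma\|^2I$, every path $(a,b)$ from $(g(s),0)$ to $(g(\tilde s),0)$ has length at least $|s-\tilde s|$ and energy at least $\int(\nabla\sigma(a)^\top\dot a)^2\ge(s-\tilde s)^2$. The parabolic arc attains both values, so $\X$ is weakly geodesically convex. Define the system by
\[
f(x)=\big(g(\psi(\sigma(x_1,x_2))),\,0\big),\qquad h(x)=x_3,\qquad \psi(s)=\tfrac14\big(s+\sqrt{1+s^2}\big).
\]
The map $f$ takes values in $\X$, and $0<\psi'<\frac12$. Hence $A^\top A\preceq\frac14I$ on $\X$, and \eqref{eq:lmi} holds with $\eta=\frac14$ and any $Q,R\succeq0$.

For $v>0$, the points $x=(v,v^2,0)$ and $\tilde x=(-v,v^2,0)$ have equal outputs and are $2v$ apart. Their successors are $(g(\psi(\pm l(v))),0)$. From $v^2\le l(v)\le v+v^2$ we get $\|g(s)\|\ge s/2$ for $s\ge0$, and $\psi(l(v))\ge v^2/2$. Moreover, $0<\psi(-l(v))\le\frac14$. The successors are therefore at least $(v^2-1)/4$ apart. But \eqref{eq:bounds} and \eqref{eq:diss} would bound their distance by a constant multiple of $\|x-\tilde x\|=2v$, which is impossible for large $v$.

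\section{Conclusion}

For exponentially $\delta$-IOSS systems and a matched, globally minimized cost, the $M$-step inequality of \cite{source} follows from the parallelogram law. Its horizon condition cannot be relaxed in general. Under the structural and convexity hypotheses of \cite{source}, with the metric bounded above on the convex hull of the state constraints, the matrix inequality test follows from comparing a path with its chord.

The scalar example relies on an output that cannot tell two distant states apart. It would be useful to know which nonlinear outputs keep the optimizer away from the mirror image of the truth, since the term $|z^*+z^\circ|^2$ in \eqref{eq:chain} would then permit shorter horizons.

\end{document}
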